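# A SHORT PROOF AND A CORRECTION OF THE LIMIT THEOREM FOR ASSIGNMENTS IN REDUCED MATRICES

Claude

*Autonomous unpublished manuscript*

An $n\times n$ matrix of independent costs with a common continuous distribution is reduced by rows and then by columns. Nawijn and Dorhout stated that the expected fraction of rows that can be assigned to zeros tends to $2-\exp(-1/e)-\exp(-\exp(-1/e))\approx0.8073$. We give a short proof under a condition that is both necessary and sufficient: given the row minima, a zero created by column reduction must be asymptotically uniformly distributed over the rows. Exponential and uniform costs satisfy this condition. Some continuous distributions do not, and for them the original statement is false.

linear assignment problem • matching • occupancy problem • Poissonization

## Introduction

A common first step in solving a linear assignment problem is to subtract from each row of the cost matrix $(c_{ij})$, $1\le i,j\le n$, its minimum, and then to do the same for each column. Let $V$ be the largest number of zeros in the resulting matrix with no two in the same row or column. Throughout, as in Nawijn and Dorhout [6], we assume that

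1. the costs are independent, with a common distribution function $F$;
2. $F$ has no jumps.

All the minima are then attained uniquely, with probability one. The theorem of [6] states that

$$\lim_{n\to\infty}\frac1n EV=\gamma,\qquad \gamma=2-\exp(-1/e)-\exp(-\exp(-1/e)).\tag{1}$$

In this generality (1) is false. Observation 2 of [6] lets the columns that have no zero after row reduction choose their rows uniformly and independently. But the same row minima have been subtracted in all these columns, so they may favour the same rows. The observation is exact for exponential costs. For the negatives of exponential costs it fails, and the limit is about $0.7875$.

We prove (1) for every $F$ for which it is true, and also in the uniform occupancy model in which the calculations of [6] are made. The proof lists the rows in a suitable order, writes $V$ exactly in terms of three counts of empty cells, and applies one elementary estimate three times. It needs none of the inclusion–exclusion formulas, joint limit laws or estimates of alternating sums used in [6].

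Two ingredients come from [6]: the matching and covering in Lemma 1, and the idea of iterating occupancy counts, which appears there as a closing interpretation of the limit. Here the iteration becomes an identity for each $n$. The use of a Poisson number of balls is classical, see e.g. [1,3], and the lack of memory of exponential costs is a standard tool in matrix reduction, see e.g. [5]. Related dual heuristics are analysed in [2,4] in order to bound the optimal cost. We know of no earlier correction of (1).

Section 1 gives the identity and Section 2 the limit theorem. Section 3, which is not needed for that proof, tests the condition of the theorem on particular distributions.

## 1. A representation of V for general n

Let $m_i$ be the minimum of row $i$, let $a_i$ be the column in which it lies, and write $m=(m_1,\dots,m_n)$, $a=(a_1,\dots,a_n)$. Call a column *empty* if it does not occur in $a$, and let $X$ be the number of empty columns. Column reduction changes only these columns, and creates one zero in each.

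By symmetry the $a_i$ are independent and uniform, also given $m$. Given $m$ and $a$, the remaining costs are independent, and those in row $i$ have distribution $F$ conditioned to exceed $m_i$. After row reduction the empty columns are therefore conditionally independent copies of a vector $(\xi_1,\dots,\xi_n)$ with independent components and

$$P(\xi_i>t\mid m)=\frac{1-F(m_i+t)}{1-F(m_i)},\qquad t\ge0.\tag{2}$$

Each of them receives its zero in row $i$ with probability

$$p_i=P\bigl(\xi_i=\min_l\xi_l\bigm| m\bigr).$$

The model of [6] is the case $p_i=1/n$. This case occurs for exponential costs, since (2) then does not depend on $i$.

Let $b_1,\dots,b_X$ be the rows of these zeros, taking the empty columns from left to right. Extend this to an infinite sequence $b$ by further independent draws from $p=(p_1,\dots,p_n)$. The law of $b$ given $m$ and $a$ does not involve $a$, which shows the following.

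**Observation.** Given $m$, the sequences $a$ and $b$ are independent. The first consists of independent uniform draws, and the second of independent draws from $p$.

Let $B(k)$ be the number of rows absent from $b_1,\dots,b_k$. *List the rows in decreasing order of their time of first appearance in $b$.* Rows that never appear go first, in their natural order. Then, for every $k$, the rows absent from $b_1,\dots,b_k$ are the first $B(k)$ rows of the list.

Now let each row $i$, in the order of the list, throw a ball into column $a_i$. Let $A(r)$ be the number of columns without a ball after $r$ throws, so that $A(n)=X$. The list depends only on $b$. By the Observation, the throws are thus still independent and uniform given $m$. We define $A(r)$ for $r>n$ by further such throws.

**Lemma 1.** *With $X=A(n)$ and $N=B(X)$,*

$$V=2n-N-A(N).\tag{3}$$

**Proof.** Let $R=\{b_1,\dots,b_X\}$ and $J=\{a_i: i\notin R\}$. Every zero lies in a row of $R$ or a column of $J$, so $V\le|R|+|J|$.

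Conversely, match each row of $R$ to an empty column whose zero lies in that row, and match each $j\in J$ to a row $i\notin R$ with $a_i=j$. No row or column is used twice, so $V=|R|+|J|$.

The rows outside $R$ are the first $N$ of the list. Hence $|R|=n-N$ and $|J|=n-A(N)$. $\square$

## 2. The limit of EV/n (n → ∞)

The next lemma allows the number of balls to depend in any way on where they fall. The dependence between $A$ and $N$ in (3) therefore needs no analysis.

**Lemma 2.** *Balls are thrown independently into $n$ cells with probabilities $\pi_1,\dots,\pi_n$. Let $C(r)$ be the number of empty cells after $r$ throws. For every $t\in[0,1]$ and every random integer $K\ge0$,*

$$E\Bigl|C(K)-\sum_i e^{-tn\pi_i}\Bigr|\le E|K-tn|+2\sqrt n .$$

**Proof.** Let $L$ be Poisson with mean $tn$, independent of the throws. After $L$ throws the contents of the cells are independent Poisson variables with means $tn\pi_i$. So $C(L)$ is a sum of $n$ independent indicators, with mean $\mu=\sum_i e^{-tn\pi_i}$ and variance at most $n$. One ball changes $C$ by at most one, whence

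$$|C(K)-\mu|\le|K-tn|+|L-tn|+|C(L)-\mu|.$$

By the Cauchy–Schwarz inequality, each of the last two terms has expectation at most $\sqrt n$. $\square$

Put

$$Q=\frac1n\sum_i e^{-np_i/e},\qquad g(x)=2-x-e^{-x},\qquad q=e^{-1/e},$$

so that $\gamma=g(q)$. Given $m$, the number $Q\in[0,1]$ is a constant. Apply Lemma 2, conditionally on $m$, to $A(n)$ with $t=1$, to $B(X)$ with $t=1/e$, and to $A(N)$ with $t=Q$. Averaging over $m$ gives in turn

$$E|X-n/e|\le2\sqrt n,\qquad E|N-nQ|\le4\sqrt n,\qquad E|A(N)-ne^{-Q}|\le6\sqrt n .$$

Hence, by (3),

$$E\Bigl|\frac Vn-g(Q)\Bigr|\le\frac{10}{\sqrt n}.\tag{4}$$

In the model of [6] we have $Q=q$, so **in that model the proof of (1) is complete**.

It remains to decide which $F$ give the same limit. Let

$$\Delta=\sum_i\Bigl|p_i-\frac1n\Bigr| .$$

The function $e^{-x/e}$ is convex and has Lipschitz constant less than one on $[0,\infty)$, and the numbers $np_i$ have average one. Thus $0\le Q-q\le\Delta$. Since $\frac13\le-g'\le1$ on $[q,1]$, we obtain

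$$0\le\tfrac13(Q-q)\le\gamma-g(Q)\le\Delta.\tag{5}$$

By (4) and (5), $E\Delta\to0$ implies (1).

Conversely, (1) implies $E(Q-q)\to0$, again by (4) and (5). The function $\varphi(x)=e^{-x/e}-q+(q/e)(x-1)$ is strictly convex, with $\varphi(1)=\varphi'(1)=0$. So for each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $|x-1|\le\varepsilon+c_\varepsilon\varphi(x)$ for all $x$. Averaging over $x=np_1,\dots,np_n$ gives $\Delta\le\varepsilon+c_\varepsilon(Q-q)$, and hence $E\Delta\to0$.

These estimates establish the main result.

**Theorem.** *For independent costs with a common continuous distribution function $F$,*

$$\frac1nEV\le\gamma+\frac{10}{\sqrt n}\qquad\text{and}\qquad E\Bigl|\frac Vn-\gamma\Bigr|\le\frac{10}{\sqrt n}+E\Delta .$$

*Moreover,*

$$\lim_{n\to\infty}\frac1nEV=2-\exp(-1/e)-\exp(-\exp(-1/e))$$

*if and only if $E\Delta\to0$. In particular this limit holds for exponential costs and in the occupancy model of* [6], *where $\Delta=0$.*

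As $0\le V/n\le1$, it also follows that $\operatorname{var}(V/n)\to0$ whenever (1) holds. This was suggested, but not proved, in [6].

## 3. The influence of the cost distribution

We first verify the condition for a class that includes the uniform distribution.

**Proposition 1.** *Suppose that $F(x_0)=0$ and that, on an interval immediately to the right of $x_0$, $F$ has a density $f$ with $f(x)\to\lambda\in(0,\infty)$ as $x\downarrow x_0$. Then $E\Delta\to0$, so (1) holds.*

**Proof.** We may take $x_0=0$. Fix $\theta\in(0,1)$, and choose $\delta>0$ such that the hazard rate $h=f/(1-F)$ lies between $\theta\lambda$ and $\lambda/\theta$ on $(0,2\delta)$. All $m_i$ are less than $\delta$ with probability at least $1-n(1-F(\delta))^n$, which tends to one.

On this event, put $S(t)=P(\min_l\xi_l>t\mid m)$. The conditional probability that $\xi_i$ is the minimum and is at most $\delta$ equals

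$$p_i'=\int_0^\delta h(m_i+t)S(t)\,dt .$$

Thus $p_i\ge p_i'\ge\theta^2p_l'$ for all $i,l$. Summing over $l$ gives

$$np_i\ge\theta^2(1-S(\delta))\ge\theta^2(1-e^{-n\theta\lambda\delta}).$$

Since $\Delta=2\sum_i(1/n-p_i)^+\le2$ always holds, we get $\limsup E\Delta\le2(1-\theta^2)$. Now let $\theta\uparrow1$. $\square$

The next example satisfies both assumptions of [6]. It corresponds to maximizing a sum of exponential profits.

**Proposition 2.** *If $F(x)=e^x$ for $x\le0$, then*

$$\lim_{n\to\infty}\frac1nEV=g\Bigl(\frac e{e+1}\Bigr)\approx0.7875<\gamma .$$

**Proof.** Let $n\ge3$, $w_i=F(m_i)/(1-F(m_i))$ and $W=\sum_iw_i$. For any continuous $F$, the $w_i$ are independent with $P(w_i>x)=(1+x)^{-n}$ for $x\ge0$. Hence $nw_i$ tends in law to an exponential variable with mean one, and

$$Ew_i=\frac1{n-1},\qquad Ew_i^2=\frac2{(n-1)(n-2)}.$$

It follows that $W\to1$ and $\max_iw_i\to0$, so that $\rho=1/(W-\max_iw_i)\to1$, all in probability.

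For the present $F$, (2) becomes $P(e^{\xi_i}-1>s\mid m)=(1-w_is)^+$. Therefore

$$p_i\le\int_0^\infty w_i\,e^{-s(W-w_i)}\,ds\le\rho w_i .$$

As $\sum_ip_i=1$, we obtain

$$\Bigl|Q-\frac1n\sum_ie^{-nw_i/e}\Bigr|\le\sum_i|p_i-w_i|\le(\rho W-1)+|\rho-1|W\to0$$

in probability. The average on the left has variance at most $1/n$, and its mean tends to $\int_0^\infty e^{-x/e}e^{-x}\,dx=e/(e+1)$. So $Q\to e/(e+1)$ in probability. The assertion follows from (4) and bounded convergence. $\square$

Requiring bounded nonnegative costs does not restore (1). Take $F(x)=x^2$ on $[0,1]$, let $h$, $S$ and $W$ be defined as above, and put $\tau=1/(5\sqrt n)$. From (2) and $2m_i\tau\le m_i^2/4+4\tau^2$,

$$1-S(\tau)\le\sum_i\frac{2m_i\tau+\tau^2}{1-m_i^2}\le\frac W4+5\tau^2(n+W)\to\frac9{20}$$

in probability. Since $h(x)\ge2x$, we have $np_1\ge2nm_1\tau S(\tau)\ge\sqrt n\,m_1/5$ with probability tending to one. Also $P(\sqrt n\,m_1>10)\to e^{-100}>0$. Hence $E\Delta=E|np_1-1|$ does not tend to zero, and by the Theorem (1) fails for this $F$ as well.
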